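# CONTINUOUSLY DIFFERENTIABLE KERNELS OF VARIATIONAL-LIKE INEQUALITIES: RIGIDITY AND EXISTENCE UNDER CONDITION C

Claude

*Autonomous unpublished manuscript*

A variational-like inequality replaces the difference $z-x$ by a kernel $\pi(z,x)$. We determine the structure of the $C^1$ kernels on a domain in $\mathbb R^n$ that satisfy Condition C of Mohan and Neogy. Each is generated by a field of planes and a family of cross-sections. If the segments of the kernel connect the domain, the field is real-analytic and algebraic, of degree bounded in terms of $n$. The fields are found explicitly in codimension one and for kernels that are skew and affine in $z$. On $\mathbb R^3$, up to affine equivalence, exactly one such kernel does not reduce to $z-x$ along a partition into convex sets. It comes from the Heisenberg group. This rigidity fails for Lipschitz kernels. For $C^1$ kernels satisfying Condition C, we also prove that the generalized quasi-variational-like inequality problem is solvable on compact invex sets without diagonal quasi-convexity. The operator is continuous, the auxiliary correspondence has contractible values, and the constraints are continuous with saturated invex values.

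*Key words.* Variational-like inequality, invexity, Condition C, Heisenberg group, continuous selection, saddle points.

## 1. Introduction

Variational-like inequalities were studied by Parida and Sen [15], Yao [18] and Tian [16] with the invex functions of Hanson [11] in view. Their purpose is to reach nonconvex problems by replacing $z-x$ with a kernel $\pi(z,x)$. Tian's existence theorems assume that $\langle\theta(x,y),\pi(z,x)\rangle$ is 0-diagonally quasi-convex in $z$. That is, whenever $x\in\operatorname{co}\{z_1,\dots,z_m\}$, this expression is nonnegative at some $z_j$.

This assumption brings convexity back. Suppose that $f$ is invex with respect to $\pi$ and that $\theta=\nabla f$, as in [16, Theorem 7]. Then $f(z_j)\ge f(x)$ for some $j$, so $f$ is quasi-convex. Two questions therefore remain. Which kernels really differ from $z-x$? And can their inequalities be solved without quasi-convexity?

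Some condition on the kernel is needed, since every differentiable function whose stationary points are global minima is invex for some kernel. The usual one is Condition C of Mohan and Neogy [13], which links invexity with preinvexity and with generalized monotonicity (see, e.g., [17]). Its scope has been unclear. Zălinescu [19] showed that a published example does not satisfy it, and explicit construction of kernels is still a subject of research [14]. We know of no earlier structure theory for the kernels that do satisfy it.

We answer both questions for $C^1$ kernels satisfying Condition C in finite dimensions.

- Every such kernel comes from a field of planes and a family of cross-sections (Theorem 1).
- The field is algebraic, with bounded degree, along each set of points that the kernel connects (Theorem 2). This is the main result.
- The field can be written down in codimension one, and for skew kernels affine in $z$ (Theorems 3 and 4).
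- The associated inequalities are solvable on compact invex sets, under the hypotheses of Theorem 5. These sets need not have the fixed point property.

On $\mathbb R^3$ the only kernel that is not classical along a convex partition is, up to affine equivalence,

$$\pi(z,x)=(z_1-x_1,\ z_2-x_2,\ x_1z_2-x_2z_1).\tag{1}$$

In higher codimension we prove algebraicity but do not give a list of all fields.

The closest earlier work is geometric. The hyperplane fields of Theorem 3 are the classical linear line complexes, and smooth totally geodesic hyperplane fields on spheres were determined by Hangan and Lutz [10]. Propagating algebraicity along chains of subvarieties is familiar from CR geometry [1]. The difficulty here is that each link of a chain appears to cost a derivative, while only one derivative is available. We avoid the loss by differentiating with respect to the initial point of the chain. The existence proof follows the selection approach of [16], with Michael's finite-dimensional theorem replacing his convex-valued one.

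## 2. Notation and definitions

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, open and connected, and $\pi:\Omega\times\Omega\to\mathbb R^n$. Upper and lower semi-continuity (u.s.c., l.s.c.) of correspondences have their usual meanings. Put

$$r(z,x)=x+\pi(z,x).$$

A set $X\subset\Omega$ is *invex* if it contains the segment $[x,r(z,x)]$ for all $x,z\in X$. A differentiable function $f$ is *invex* on $X$ if $f(z)-f(x)\ge\langle\nabla f(x),\pi(z,x)\rangle$ for $x,z\in X$. A function on an invex set is *preinvex* if $f(x+t\pi(z,x))\le(1-t)f(x)+tf(z)$ for $t\in[0,1]$. Differentiable preinvex functions are invex.

Given $K:X\to2^X$, $F:X\to2^Y$ and $\theta:X\times Y\to\mathbb R^n$, the *generalized quasi-variational-like inequality problem* (GQVLIP) asks for $x^*\in K(x^*)$ and $y^*\in F(x^*)$ with

$$\langle\theta(x^*,y^*),\pi(z,x^*)\rangle\ge0\qquad\text{for all }z\in K(x^*).$$

We call $\pi$ a *C-kernel* if $\Omega$ is invex and Condition C holds: for $x,z\in\Omega$ and $t\in[0,1]$,

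$$\pi(x,x+t\pi(z,x))=-t\pi(z,x),\qquad \pi(z,x+t\pi(z,x))=(1-t)\pi(z,x).$$

Equivalently,

$$r(x,w)=x\quad\text{and}\quad r(z,w)=r(z,x)\qquad\text{for all }w\in[x,r(z,x)].\tag{2}$$

Define

$$L(x)=\{r(z,x):z\in\Omega\},\qquad R(z)=\{r(z,x):x\in\Omega\}.$$

**LEMMA 1.** *Let $\pi$ be a C-kernel. Then $r(x,x)=x$, and $w\in L(x)$ if and only if $x\in L(w)$. The set $L(x)$ is star-shaped about $x$. The maps $r(\cdot,x)$ and $r(z,\cdot)$ are retractions of $\Omega$ onto $L(x)$ and $R(z)$.*

PROOF. Taking $w=x$ in (2) gives $r(x,x)=x$. If $p\in L(x)$ and $w\in[x,p]$, then (2) gives $r(x,w)=x$, so $x\in L(w)$. The case $w=p$ proves symmetry, and the general case then proves star-shapedness. Exchanging $p$ and $x$ gives $r(p,x)=p$, so $r(\cdot,x)$ is a retraction. Finally, $r(z,r(z,x))=r(z,x)$ by (2). □

A segment $[x,w]$ with $w\in L(x)$ is called *horizontal*. By Lemma 1, its subsegments are horizontal. The *orbit* of $x$ is the set of points joined to $x$ by a finite chain of horizontal segments.

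The kernel is *irreducible* if $\Omega$ is a single orbit. It is *flat* if the orbit of each $x$ is $L(x)$. In the flat case the sets $L(x)$ partition $\Omega$ into convex sets, on each of which $\pi(z,x)=z-x$.

A family of sets in $\mathbb R^n$ is *uniformly locally contractible* if for each $\varepsilon>0$ there is $\delta>0$ such that $C\cap B(z,\delta)$ is contractible in $C\cap B(z,\varepsilon)$ for every member $C$ and every $z\in C$.

We use three known results. Lemma 2 is Cartan's observation [4]. Lemma 3 is a case of Michael [12, Theorem 1.2]. Lemma 4 is a case of the coincidence theorem of Eilenberg and Montgomery [8] (see also [9]), since the set $S$ in it is an absolute retract [3].

**LEMMA 2.** *The image of a $C^1$ retraction $\rho:\Omega\to\Omega$ is a connected $C^1$ submanifold, closed in $\Omega$. Its tangent space at $p$ is the range of the projection $D\rho(p)$.*

Indeed, take $p=0$ and $P=D\rho(0)$. Then $\chi=P\rho+(I-P)(\mathrm{id}-\rho)$ is a local $C^1$ chart with $\chi\circ\rho=P\chi$.

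**LEMMA 3.** *Let $\Gamma$ be a compact subset of a Euclidean space. Let $G:\Gamma\to2^{\mathbb R^n}$ be l.s.c., with nonempty closed contractible values forming a uniformly locally contractible family. Then every continuous selection of $G$ over a closed, possibly empty, subset extends to a continuous selection over $\Gamma$.*

**LEMMA 4.** *Let $S\subset\mathbb R^n$ be nonempty, compact, contractible and locally contractible. Let $\Gamma$ be a compact metric space, and let $p,g:\Gamma\to S$ be continuous. If every fibre of $p$ is nonempty and contractible, then $p$ and $g$ agree at some point.*

## 3. Structure theorems for general kernels

For a $C^1$ C-kernel, let $P(x)$ be the derivative of $\pi(\cdot,x)$ at $x$. Let $H(x)$ be its range, and let $Q(x)$ be the orthogonal projection onto $H(x)$.

**THEOREM 1.** *Let $\pi$ be a $C^1$ C-kernel. There is an integer $k$, called its rank, such that*

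(i) *$H$ is a $C^1$ field of $k$-dimensional subspaces, and $L(x)$ is the component of $x$ in $\Omega\cap(x+H(x))$;*

(ii) *$R(z)$ is a $C^1$ submanifold of dimension $n-k$, and $L(x)\cap R(z)=\{r(z,x)\}$ for all $x,z$.*

*Conversely, let subsets $L(x)\ni x$ and $R(z)\ni z$ of $\Omega$ be given. Suppose that the relation $w\in L(x)$ is symmetric, each $L(x)$ is star-shaped about $x$, and each $L(x)\cap R(z)$ is a single point $r(z,x)$. Then $r(z,x)-x$ is a C-kernel.*

PROOF. (i) The projection $P(x)$ is continuous in $x$, so it has constant rank $k$. By Lemmas 1 and 2, $L(x)$ is a connected $k$-dimensional submanifold, closed in $\Omega$, with tangent space $H(x)$ at $x$. Being star-shaped about $x$, it lies in $x+H(x)$. It is therefore open in that plane, and so is the stated component.

Choose $z_1,\dots,z_k\in L(x)$ so that the vectors $z_j-x$ form a basis of $H(x)$. Then the maps $\pi(z_j,\cdot)$ form a $C^1$ frame of $H$ near $x$.

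(ii) Differentiating $r(x,x)=x$ shows that $r(z,\cdot)$ has derivative $I-P(z)$ at $z$. So $R(z)$ is a connected submanifold of dimension $n-k$. Consider

$$M=\{(p,x):p\in R(z),\ x\in L(p)\}.$$

By (i), $x\in L(p)$ means that $x-p\in H(p)$ and $[p,x]\subset\Omega$. Thus $M$ is an open subset of the vector bundle $H|_{R(z)}$ with star-shaped fibres. It is a connected $n$-manifold.

The map $x\mapsto(r(z,x),x)$ is a continuous injection of $\Omega$ into $M$. Its image is open by invariance of domain. It is also closed, being defined by the equation $p=r(z,x)$. Hence the map is onto, which proves (ii).

For the converse, let $p=r(z,x)$ and $w\in[x,p]$. Then $w\in L(x)\cap L(p)$. Hence $x\in L(w)\cap R(x)$ and $p\in L(w)\cap R(z)$. This is (2). □

REMARK 1. If $C$ is invex and $x\in C$, then $\{\pi(z,x):z\in C\}=(C\cap L(x))-x$. So the inequality over an invex constraint set depends on the kernel only through $H$.

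REMARK 2. By (i), the kernel is flat exactly when $H$ is constant along horizontal segments. Kernels of rank $0$, $1$ or $n$ are therefore flat.

We write $DQ(x)[a]$ for the derivative of $Q$ in the direction $a$. The next lemma says that this one derivative determines $H$ on a whole neighborhood of $x$ in $L(x)$.

**LEMMA 5.** *Let $w=x+v\in L(x)$, and suppose that the linear map $Ta=a+DQ(x)[a]v$ is invertible. Then $H(w)=T^{-1}H(x)$. Consequently, with $G=T^{-1}Q(x)$,*

$$Q(w)=G\,\bigl(G^{\mathsf T}G+I-Q(x)\bigr)^{-1}G^{\mathsf T}.\tag{3}$$

PROOF. Let $a\in H(w)$. The set $L(w)$ contains $x$ and is open in $w+H(w)$. So it contains $x+\varepsilon a$ for small $\varepsilon$. By symmetry, $w\in L(x+\varepsilon a)$, and hence

$$Q(x+\varepsilon a)(v-\varepsilon a)=v-\varepsilon a.$$

Differentiating at $\varepsilon=0$ gives $Ta=Q(x)a\in H(x)$. The first assertion follows because the dimensions agree. The right side of (3) is the orthogonal projection onto the range of $G$. □

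**THEOREM 2.** *There is a number $\Delta(n)$ with the following property. For every $C^1$ C-kernel on a domain in $\mathbb R^n$ and every orbit $O$, there is an integer $d\le n$ such that*

(i) *each point of $O$ lies on a $d$-dimensional real-analytic submanifold contained in $O$, on which $Q$ is real-analytic;*

(ii) *any $d+1$ of the functions $x_1,\dots,x_n,Q_{ij}(x)$ satisfy on $O$ a nontrivial polynomial equation of degree at most $\Delta(n)$.*

*In particular, if the kernel is irreducible, then $Q$ is real-analytic on $\Omega$ and its entries are algebraic functions of degree at most $\Delta(n)$.*

PROOF. *Step 1: chains.* Choose a continuous function $\delta>0$ on $\Omega$ with $B(x,\delta(x))\subset\Omega$ and $\delta(x)\|DQ(x)\|<1$. For $u=(u_1,\dots,u_N)\in(\mathbb R^n)^N$, define

$$E_0=x,\qquad E_j=E_{j-1}+Q(E_{j-1})u_j.$$

Let $W_N$ be the set of $(x,u)$ for which $|u_j|<\delta(E_{j-1})$ for all $j$. It is open and contains $\Omega\times\{0\}$. The map $E_N$ is $C^1$ on $W_N$. Its derivative $D_xE_N$ is invertible, being a product of the maps $a\mapsto a+DQ(E_{j-1})[a]u_j$.

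Each $E_N(x,u)$ lies in the orbit of $x$. Conversely, subdividing horizontal segments shows that every point of that orbit has this form.

*Step 2: a ring stable under differentiation in $x$.* Let $\mathcal R_N$ consist of the functions $p/q$ on $W_N$, where $p$ and $q$ are polynomials in $u$ with coefficients continuous in $x\in\Omega$, and $q$ has no zero on $W_N$. This is a ring, and it contains the reciprocal of each member that has no zero.

We claim that if $f=p/q\in\mathcal R_N$ is $C^1$, then $\partial f/\partial x_i\in\mathcal R_N$. The coefficients of $p$ and $q$ need not be differentiable for this.

Let $p,q$ have degree at most $e$. Fix $x$, and let $x^\varepsilon$ be obtained by adding $\varepsilon$ to its $i$th coordinate. The polynomial

$$p_\varepsilon(u)=\varepsilon^{-1}\bigl(p(x^\varepsilon,u)q(x,u)-p(x,u)q(x^\varepsilon,u)\bigr)$$

has degree at most $2e$. On the nonempty open slice $\{u:(x,u)\in W_N\}$, it converges pointwise to $q^2\,\partial f/\partial x_i$.

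The coefficients of a polynomial of degree at most $2e$ are linear functions of its values at a suitable finite subset of this slice. Hence $q^2\,\partial f/\partial x_i$ agrees on the whole slice with a polynomial of degree at most $2e$. The same finite set serves for all nearby $x$, so the coefficients are continuous in $x$. This proves the claim.

*Step 3: the entries of $E_N$ and $Q\circ E_N$ belong to $\mathcal R_N$.* This is clear for $N=0$. Assume it for $N$. Both maps are $C^1$, and the chain rule gives

$$(DQ)\circ E_N=D_x(Q\circ E_N)\,(D_xE_N)^{-1}.$$

By Step 2, the entries of $(DQ)\circ E_N$ belong to $\mathcal R_N$.

Put $v=Q(E_N)u_{N+1}$. Then $E_{N+1}=E_N+v$ has entries in $\mathcal R_{N+1}$. So does the map $T$ of Lemma 5 at the point $E_N$, and $T$ is invertible by the choice of $\delta$. Formula (3) now shows that $Q\circ E_{N+1}$ has entries in $\mathcal R_{N+1}$. The degrees produced by this induction are bounded in terms of $n$ and $N$.

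*Step 4: $n$ links suffice.* Fix $x\in O$, and regard $E_N$ as a rational function of $u$ on the corresponding slice. Let $d_N$ be the maximal rank of its derivative. Then $0=d_0\le d_1\le\dots\le n$.

Suppose that $d_N=d_{N+1}$, and choose $u$ at which $E_N$ has rank $d_N$. By the constant rank theorem, $E_{N+1}$ maps a neighborhood of $(u,0)$ into a $d_N$-dimensional submanifold $\Sigma$. Moreover, $E_N$ maps small neighborhoods of $u$ onto neighborhoods of $w=E_N(u)$ in $\Sigma$. It follows that $w'+Q(w')u'\in\Sigma$ whenever $w'\in\Sigma$ is near $w$ and $u'$ is small.

By iteration, for each $N'>N$ the map $E_{N'}$ sends a neighborhood of $(u,0,\dots,0)$ into $\Sigma$. Its minors of order $d_N+1$ vanish there. Being rational, they vanish identically, so $d_{N'}=d_N$. Thus the sequence is strictly increasing until it becomes constant, and $d_N=d_n=:d$ for all $N\ge n$.

*Step 5: conclusion.* Choose $u$ at which $E_n$ has rank $d$. Choose a $d$-dimensional affine space $\Lambda$ through $u$ on which $E_n$ is an immersion near $u$. Given $w\in O$, take a chain with parameters $u'\in(\mathbb R^n)^{N}$ leading from $E_n(u)$ to $w$.

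Consider $s\mapsto E_{n+N}(s,u')$ for $s\in\Lambda$ near $u$. By Step 1, this is an immersion into $O$ passing through $w$. By Step 3, it is analytic, and so is its composition with $Q$. This proves (i).

Let $V_N$ be the Zariski closure of the image of the rational map $\Phi_N=(E_N,Q\circ E_N)$. It is irreducible, and its dimension is the maximal rank of $\Phi_N$. That rank is $d_N$, because $Q$ is $C^1$. Since $V_N\subset V_{N+1}$, we have $V_N=V_n$ for $N\ge n$. Hence $V_n$ contains the graph of $Q|_O$. By irreducibility and dimension, $V_n$ is also the Zariski closure of the image of $\Phi_n|_\Lambda$.

Take $d+1$ components of $\Phi_n|_\Lambda$, and write them over a common denominator. All degrees are at most some $e=e(n)$. Substituting them into a polynomial of degree at most $\Delta$ and clearing denominators is a linear map from a space of dimension $\binom{\Delta+d+1}{d+1}$ into one of dimension $\binom{e\Delta+d}{d}$. For $\Delta$ large in terms of $n$, this map has a nonzero kernel. A polynomial in that kernel vanishes on $V_n$, which proves (ii).

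Finally, if $O=\Omega$, then (ii) forces $d=n$. □

**THEOREM 3.** *Let $\pi$ be a $C^1$ C-kernel of rank $n-1$ that is not flat. Then*

(i) *$\pi$ is irreducible, and there are $b\in\mathbb R^n$ and a skew-symmetric matrix $A\ne0$ such that $b+Ax\ne0$ and $H(x)=(b+Ax)^\perp$ throughout $\Omega$;*

(ii) *if $\Omega=\mathbb R^n$, then in suitable affine coordinates*

$$L(x)=\{y:y_n-x_n=\omega(x,y)\},\qquad \omega(x,y)=\sum_{i=1}^q(x_{2i-1}y_{2i}-x_{2i}y_{2i-1}),$$

*where $2\le2q\le n-1$;*

(iii) *if moreover $2q=n-1$, then $\pi(z,x)=(z_1-x_1,\dots,z_{n-1}-x_{n-1},\ \omega(x,z))$.*

PROOF. Call $x$ *twisted* if $DQ(x)[a]\ne0$ for some $a\in H(x)$. By Remark 2, some point $\bar x$ is twisted.

If $x$ is twisted, there are points $w\in L(x)$ arbitrarily near $x$ with $H(w)\ne H(x)$. The derivative of $E_2(x,\cdot)$ at $(w-x,0)$ then has range $H(x)+H(w)=\mathbb R^n$. So $d=n$ in the proof of Theorem 2. Thus the orbit of a twisted point is open, and $Q$ is analytic on it. Let $O$ be the orbit of $\bar x$.

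*The local form.* On a small ball $U\subset O$ about $\bar x$, choose an analytic normal $\nu(x)$ to $H(x)$ with one fixed coordinate equal to $1$. Put $\ell_x(y)=\langle\nu(x),y-x\rangle$, and regard $g(x)=\ell_x$ as a vector in the space of affine functions. For $x,y\in U$, Theorem 1 and Lemma 1 give

$$\ell_x(y)=0\iff\ell_y(x)=0.\tag{4}$$

Consider the form $(a,c)\mapsto\langle D\nu(\bar x)a,c\rangle$ on $H(\bar x)$. It is alternating, because $\langle\nu(\bar x+ta),a\rangle=0$. It is nonzero, because $\bar x$ is twisted. So it has rank at least two. After shrinking $U$, we may assume that $Dg$ has rank at least two on $U$.

The pairs $(x,x')\in U^2$ whose hyperplanes are distinct and meet in $U$ form a nonempty open set. Take such a pair, with midpoint $x''$. By (4), $\ell_{x''}$ vanishes on the part of the intersection that lies in $U$. Hence $g(x'')$ is a linear combination of $g(x)$ and $g(x')$. By the normalization of $\nu$, it is an affine combination. Therefore

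$$(g(x')-g(x))\wedge(g(x'')-g(x))=0.$$

By analyticity this holds for all pairs in $U^2$. With subscripts denoting directional derivatives, Taylor expansion gives $g_a\wedge g_{aa}=0$ for every vector $a$.

Two components of $g_a$ are independent linear forms in $a$. Unique factorization of polynomials then gives $g_{aa}=2\beta(a)g_a$ for a unique linear form $\beta$, which depends analytically on $x$. Polarizing, we get

$$g_{ac}=\beta(a)g_c+\beta(c)g_a.$$

Put $\sigma(a,c)=\partial_c\beta(a)-\beta(a)\beta(c)$. The identity $\partial_cg_{aa}=\partial_ag_{ac}$ becomes

$$\bigl(2\sigma(a,c)-\sigma(c,a)\bigr)g_a=\sigma(a,a)g_c.$$

The vectors $g_a,g_c$ are independent for a dense set of pairs $(a,c)$. So $2\sigma(a,c)=\sigma(c,a)$ for all pairs, which forces $\sigma=0$.

In particular $\beta$ is closed, so $\beta=-d\kappa/\kappa$ for some function $\kappa>0$ on $U$. Differentiation gives $\kappa_{ac}=0$ and $(\kappa g)_{ac}=0$. Thus $\kappa(x)\ell_x(y)$ is affine in each variable. It vanishes for $x=y$, so it equals $\langle b+Ax,y-x\rangle$ with $A$ skew-symmetric. Since $H$ is not constant on $U$, we have $A\ne0$.

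*The global form.* By analyticity, $Q(x)(b+Ax)=0$ on the connected open set $O$. The set $Z=\{x:b+Ax=0\}$ is empty or has codimension at least two. It misses $O$: at a common point, differentiation would give $Q(x)A=0$, whereas $\ker Q(x)$ is a line and $\operatorname{rank}A\ge2$. So $H$ agrees on $O$ with $H_0(x)=(b+Ax)^\perp$.

We next show that $H_0$ is twisted at every point outside $Z$. Let $B$ be the alternating form on $\mathbb R^{n+1}$ with $B((x,1),(y,1))=\langle b+Ax,y-x\rangle$. The field $H_0$ is untwisted at $x\notin Z$ exactly when the form $A$ vanishes on $H_0(x)$. This means that $B$ vanishes on the hyperplane that is $B$-orthogonal to $(x,1)$, which happens exactly when $B$ has rank two. The last condition does not depend on $x$, and it fails at $\bar x$.

Suppose now that $x\in\Omega\cap\partial O$. Since $r(z,O)\subset O$ for every $z$, continuity gives $L(x)\subset\overline O$. Since $x\notin O$, we get $L(x)\subset\partial O$. As $\dim L(x)=n-1$, we may replace $x$ by a point of $L(x)\setminus Z$.

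The $C^1$ fields $H$ and $H_0$ then have the same value and derivative at $x$. So $x$ is twisted and its orbit is open. That orbit meets $O$, a contradiction. Hence $O=\Omega$, which proves (i).

If $\Omega=\mathbb R^n$, then $b$ is not in the range of $A$. After a translation, $b$ is a nonzero vector in $\ker A$. Choose symplectic coordinates on the range of $A$, and coordinates on $\ker A$ of which the last is $\langle b,x\rangle$. This gives (ii).

By Theorem 1(ii), the hyperplanes $L(p)$ with $p\in R(z)$ are pairwise disjoint, hence parallel. So all points of $R(z)$ have the same first $2q$ coordinates as $z$. When $2q=n-1$, this determines the point $r(z,x)$ of $L(x)$ and gives (iii). □

Existence theorems often assume that $\pi(\cdot,x)$ is affine and that $\pi$ is *skew*, meaning $\pi(z,x)=-\pi(x,z)$. Such C-kernels can be listed in every dimension.

**THEOREM 4.** *Let $\pi$ be a skew C-kernel that is affine in $z$. Then there are affine coordinates $x=(a,s)$, $z=(a',s')$ in $\mathbb R^k\times\mathbb R^{n-k}$ in which*

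$$\pi(z,x)=\bigl(a'-a+\tau(s,s'),\ \omega(a,a')\bigr).\tag{5}$$

*Here $\omega$ and $\tau$ are alternating bilinear maps with values in $\mathbb R^{n-k}$ and $\mathbb R^k$, respectively, and*

$$\tau(s,\omega(a,a'))=0,\qquad\omega(a,\tau(s,s'))=0\qquad\text{for all }a,a',s,s'.\tag{6}$$

*Conversely, (5) and (6) define a C-kernel on $\mathbb R^n$. It is irreducible exactly when the values of $\omega$ span $\mathbb R^{n-k}$, and then $\tau=0$.*

PROOF. Translate so that $0\in\Omega$. The kernel is skew and affine in each variable, so $\pi(z,x)=P(z-x)+B(x,z)$ with $P$ linear and $B$ alternating. Write $B_x=B(x,\cdot)$. Since $P(x)=P+B_x$ is a projection for all $x\in\Omega$,

$$P^2=P,\qquad B_xP+PB_x=B_x,\qquad B_x^2=0.$$

The second identity says that $B_x$ maps the range of $P$ into its kernel, and the kernel into the range. For $a$ in the range and $s$ in the kernel, $B(a,s)=-B(s,a)$ therefore lies in both, and so is zero. This gives (5). The identity $B_x^2=0$ gives (6).

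Conversely, put $h=a'-a+\tau(s,s')$. By (6), $\pi(z,x)=(h,\omega(a,h))$. Substituting the point $(a+th,s+t\omega(a,h))$ into (5) verifies both identities of Condition C.

Horizontal segments can change $a$ arbitrarily, and they change $s$ by values of $\omega$. The horizontal path over the triangle $a,\ a+h,\ a+h+h',\ a$ changes $s$ by $\omega(h,h')$. This proves the criterion for irreducibility, and (6) then gives $\tau=0$. □

In the irreducible case, the sets $L(x)$ of Theorem 4 are the horizontal planes of a Carnot group of step at most two, as used in sub-Riemannian convexity [6]. The kernel (1) belongs to the Heisenberg group. Remark 2 and Theorems 3 and 4 give the following.

**COROLLARY 1.** *Every $C^1$ C-kernel on a domain in $\mathbb R$ or $\mathbb R^2$ is flat. Up to an affine change of coordinates, (1) is the only $C^1$ C-kernel on $\mathbb R^3$ that is not flat.*

EXAMPLE 1. The $C^1$ hypothesis cannot be weakened to a Lipschitz condition. Let $g:\mathbb R^2\to\mathbb R$ be any nonlinear Lipschitz function with $g(th)=tg(h)$ for all real $t$. On $\mathbb R^3$, put

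$$\pi(z,x)=(h,g(h)),\qquad h=(z_1-x_1,z_2-x_2).$$

Condition C is immediate. A horizontal path over a triangle changes $x_3$ by $g(h)+g(h')-g(h+h')$, which takes every real value. So the kernel is irreducible. Yet $L(x)$ is a translate of the graph of $g$. It is not a plane and need not be algebraic.

EXAMPLE 2. Let $\Omega$ be the set of $m\times m$ matrices with positive determinant, where $m\ge2$. Put

$$L(x)=\{Tx:T\text{ symmetric positive definite}\},\qquad R(z)=\{w\in\Omega:ww^{\mathsf T}=zz^{\mathsf T}\}.$$

The equation $Txx^{\mathsf T}T=zz^{\mathsf T}$ has a unique positive definite solution $T$, which is analytic in $(z,x)$. By the converse in Theorem 1, $\pi(z,x)=(T-I)x$ is a C-kernel. It is not flat, since a product of positive definite matrices need not be symmetric. Under $x\mapsto xx^{\mathsf T}$, its horizontal segments become the Bures–Wasserstein geodesics of [2].

## 4. Existence results for GQVLIP

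Let $X$ be invex. We call $C\subset X$ *saturated* if $C$ is invex and $r(z,x)\in C$ for all $z\in C$ and $x\in X$. The set $X$ itself is saturated. So is every set defined by inequalities $f_j\le0$ with $f_j$ preinvex on $X$.

For $\pi(z,x)=z-x$, the saturated sets are the convex ones, and the next theorem reduces to the compact existence theorem of Chan and Pang [5]. Compared with [16, Theorem 4], it needs neither convex sets nor diagonal quasi-convexity. It does require finite dimension, a continuous $\theta$, and a $C^1$ C-kernel.

**THEOREM 5.** *Let $\pi$ be a $C^1$ C-kernel on $\Omega$. Let $X\subset\Omega$ be nonempty, compact and invex, and let $Y\subset\mathbb R^m$ be compact. Suppose that*

(i) *$K:X\to2^X$ is continuous with nonempty closed saturated values;*

(ii) *$F:X\to2^Y$ is u.s.c. with nonempty closed contractible values;*

(iii) *$\theta:X\times Y\to\mathbb R^n$ is continuous.*

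*Then for every $\bar x\in X$, the GQVLIP has a solution with $x^*\in L(\bar x)$.*

PROOF. Put $\rho=r(\cdot,\bar x)$ and $S=X\cap L(\bar x)$. For every saturated $C$ we have $\rho(C)=C\cap S$. Hence $K_0(x)=K(x)\cap S=\rho(K(x))$ is l.s.c. with nonempty compact values.

For $z\in S$, let $J(z)=D\rho(z)$. Differentiating $r(w,\rho(w))=\rho(w)$ at $w=z$ gives $P+(I-P)J=J$, so $PJ=P$. Both $P$ and $J$ have rank $k$, so their kernels coincide. Thus

$$P(z)J(z)=P(z),\qquad J(z)(I-P(z))=0.\tag{7}$$

In particular, $J(z)$ is injective on $H(z)$.

*The sets $C\cap S$ are contractible.* Let $C$ be nonempty and saturated, and fix $z\in C\cap S$. As $w$ moves along $[\bar x,z]\subset X$, the maps $x\mapsto\rho(r(x,w))$ deform the identity of $C\cap S$ into $x\mapsto\rho(r(x,z))$. The maps $x\mapsto\rho(z+t\pi(x,z))$, with $t$ decreasing from $1$ to $0$, then deform this into the constant $z$. Both deformations stay in $C\cap S$.

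*They are uniformly locally contractible.* Put $h_t(x)=\rho(x+t\pi(z,x))$. These maps preserve $C\cap S$ and fix $z$, and $h_0$ is the identity on $S$. By (7), $Dh_1(z)=0$. Since $S$ is compact, there are $M$ and $\varepsilon_0>0$, independent of $C$ and $z$, such that

$$|h_t(x)-z|\le M|x-z|,\qquad|h_1(x)-z|\le\tfrac12|x-z|\qquad\text{whenever }|x-z|<\varepsilon_0.$$

Run the homotopies $h_t,\ h_t\circ h_1,\ h_t\circ h_1\circ h_1,\dots$ over successive time intervals of lengths $\frac12,\frac14,\dots$. For $\varepsilon\le\varepsilon_0$, this contracts $C\cap S\cap B(z,\varepsilon)$ to $z$ inside $C\cap S\cap B(z,M\varepsilon)$.

Consequently Lemma 3 applies to $K_0$. Taking $C=X$ shows that Lemma 4 applies to $S$.

*The selection.* Define the compact sets

$$\Gamma=\{(x,y):x\in S,\ y\in F(x)\},\qquad\Gamma_0=\{(x,y)\in\Gamma:x\in K(x)\}.$$

Suppose that $\Gamma_0$ contains no solution. Then for each $(x,y)\in\Gamma_0$ there is $z\in K(x)$ such that $v=\pi(z,x)$ satisfies $\langle\theta(x,y),v\rangle<0$.

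The point $z'=\rho(x+\varepsilon v)$ belongs to $K_0(x)$, and (7) gives $\pi(z',x)=\varepsilon v+o(\varepsilon)$. So we may take $z\in K_0(x)$. By Lemma 3, some continuous selection of $K_0$ over $S$ takes the value $z$ at $x$.

By compactness, there are continuous selections $\zeta_1,\dots,\zeta_N$ of $K_0$ and a partition of unity $(\lambda_j)$ on $\Gamma_0$ such that

$$V(x,y)=\sum_j\lambda_j(x,y)\,\pi(\zeta_j(x),x)\qquad\text{satisfies}\qquad\langle\theta(x,y),V(x,y)\rangle<0.$$

Thus $V(x,y)$ is a nonzero vector of $H(x)$, and $|J(x)V(x,y)|$ is bounded away from zero on $\Gamma_0$.

For $(x,y)\in\Gamma_0$ and $0<\varepsilon\le1$, set

$$w_0=x,\qquad w_j=w_{j-1}+\varepsilon\lambda_j(x,y)\,\pi(\zeta_j(x),w_{j-1}),\qquad g(x,y)=\rho(w_N).$$

Invexity of $K(x)$ gives $w_j\in K(x)$, so $g(x,y)\in K_0(x)$. Uniformly on $\Gamma_0$,

$$g(x,y)=x+\varepsilon J(x)V(x,y)+o(\varepsilon).$$

Fix $\varepsilon$ so small that $g(x,y)\ne x$ on $\Gamma_0$.

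By Lemma 3, $g$ extends to a continuous map $\Gamma\to S$ with $g(x,y)\in K_0(x)$. If $\Gamma_0$ is empty, take any such selection. Outside $\Gamma_0$ we also have $g(x,y)\ne x$, because $x\notin K(x)$ there. So $g$ has no coincidence with the projection $\Gamma\to S$, whose fibres are nonempty and contractible. This contradicts Lemma 4. □

## 5. Applications

In this section $\pi$, $X$ and $Y$ are as in Theorem 5.

### 5.1. Generalized saddle point problems

For $C^1$ C-kernels, the hypothesis that forces quasi-convexity in [16, Theorem 7] can be removed.

**THEOREM 6.** *Let $K$ be as in Theorem 5. Let $Y$ be convex, and let $F:X\to2^Y$ be continuous with nonempty closed convex values. Suppose that*

(i) *$\varphi:\Omega\times Y\to\mathbb R$ and $\nabla_x\varphi$ are continuous;*

(ii) *$\varphi$ is invex in $x$ on $X$ and quasi-concave in $y$.*

*Then there are $x^*\in K(x^*)$ and $y^*\in F(x^*)$ such that*

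$$\varphi(x^*,y)\le\varphi(x^*,y^*)\le\varphi(x,y^*)\qquad\text{for all }x\in K(x^*),\ y\in F(x^*).$$

PROOF. We use the reduction of [16, 18]. By Berge's theorem, the maximizers of $\varphi(x,\cdot)$ over $F(x)$ form a u.s.c. correspondence with nonempty compact values. These values are convex by (ii). Apply Theorem 5 to this correspondence with $\theta=\nabla_x\varphi$. Maximality of $y^*$ gives the first inequality, and invexity gives the second. □

REMARK 3. In Example 2, the functions $-\log\det x$ and $\operatorname{tr}(xx^{\mathsf T})$ are constant on each $R(z)$ and convex along horizontal segments. Hence they are preinvex, and for $c>m$ the set

$$X=\{x:\det x\ge1,\ \operatorname{tr}(xx^{\mathsf T})\le c\}$$

is compact and invex. It lacks the fixed point property, since right multiplication by a nontrivial rotation moves every point. Also, $-\log\det$ is not quasi-convex. It vanishes at the rotations of a coordinate plane through $\pm60^\circ$ and is positive at their midpoint. So Theorems 5 and 6 cover both sets and functions that are excluded in [16].

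### 5.2. Generalized abstract economies

Consider finitely many agents. Agent $i$ has a $C^1$ C-kernel $\pi_i$ on a domain $\Omega_i$ and a nonempty compact invex strategy set $X_i\subset\Omega_i$. Put $X=\prod_iX_i$ and $\Omega=\prod_i\Omega_i$. The agent's constraint is $K_i:X\to2^{X_i}$ and the payoff is $u_i:\Omega\times Y\to\mathbb R$.

Following Debreu [7] and Tian [16], an *equilibrium* is a pair $(x^*,y^*)$ with $y^*\in F(x^*)$ such that each $x_i^*$ belongs to $K_i(x^*)$ and maximizes $u_i(\cdot,x^*_{-i},y^*)$ on that set.

**THEOREM 7.** *Let $F$ be as in Theorem 5. Suppose that, for every $i$,*

(i) *$K_i$ is continuous with nonempty closed saturated values;*

(ii) *$\nabla_{x_i}u_i$ is continuous, and $-u_i$ is invex in $x_i$ on $X_i$ with respect to $\pi_i$.*

*Then an equilibrium exists.*

PROOF. The product $\pi(z,x)=(\pi_i(z_i,x_i))_i$ is a $C^1$ C-kernel, and $K=\prod_iK_i$ has saturated values. Apply Theorem 5 with $\theta=(-\nabla_{x_i}u_i)_i$. Test the resulting inequality at $z=(z_i,x^*_{-i})$ with $z_i\in K_i(x^*)$. Since $\pi_j(x_j^*,x_j^*)=0$, only the $i$th term remains. Invexity then gives $u_i(z_i,x^*_{-i},y^*)\le u_i(x^*,y^*)$. □
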